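# Ordering Data Transfers with Limited Memory: A Threshold for Additive Approximation at Twice the Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiding data transfers behind computations costs memory, since the data of a task is stored from the start of its transfer to the end of its computation. We study $n$ independent, non-preemptive tasks on one link and one processor, with memory capacity $C$ and memory requirements equal to transfer times. Kumar, Eyraud-Dubois and Krishnamoorthy proved that meeting a given makespan in this model is NP-complete. We strengthen their theorem. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances which can be scheduled with no idle time from instances in which each resource must be idle for more than $Cn^{1-\varepsilon}$ time units, even with capacity $(2-\varepsilon)C$. This holds even when no transfer or computation is longer than $C$. Unless P = NP, neither the exponent 1 nor the factor 2 can be improved. Indeed, an additive error of $Cn$ is trivial, and we give a polynomial-time algorithm which uses capacity $2C$ and exceeds the optimal makespan for capacity $C$ by only $O(C\sqrt{\log n})$.

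**Keywords:** Communication Scheduling · Limited Memory · Flow Shop · Hardness of Approximation · Resource Augmentation

## 1 Introduction

A runtime system keeps a processor busy by fetching the input of future tasks while the current task runs. How far ahead it can fetch depends on the size of the local memory. When this memory is small, a poor order of transfers leaves the link waiting for space and the processor waiting for data.

Kumar, Eyraud-Dubois and Krishnamoorthy [1] modeled this situation as the data transfer problem $DT$, in which each task occupies an amount of memory equal to its transfer time. They proved that $DT$ is NP-complete, and then evaluated heuristics on molecular chemistry kernels. Their theorem concerns exact optimization. It leaves open whether an algorithm can always come within a few task lengths of the optimum, and whether some extra memory helps it to do so. Such a hope is reasonable: bin packing is also strongly NP-hard, yet it can be solved with a logarithmic additive error [12].

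In this article, we show that the answer changes abruptly when the memory is doubled. Let $OPT(C)$ be the optimal makespan of $n$ tasks for capacity $C$. Our contributions for problem $DT$ are the following:

- **A gap version of the NP-completeness theorem (Theorem 2, our main result).** For every fixed $\varepsilon\in(0,1)$, it is NP-hard to reach makespan $OPT(C)+Cn^{1-\varepsilon}$, even with capacity $(2-\varepsilon)C$. This holds on instances which have a schedule without idle time and whose processing times are all at most $C$.
- **An algorithm showing that the factor 2 is the right one (Theorem 1).** Given extra room for one largest task, hence with capacity at most $2C$, it reaches makespan $OPT(C)+O(C\sqrt{\log n})$ in polynomial time.
- **Two consequences for capacity $(2-\varepsilon)C$ (Corollary 1).** Unless P = NP, there is no asymptotic fully polynomial approximation scheme with a polynomial additive term. Under the Exponential Time Hypothesis, even the error $Cn/(\log n)^{\beta}$ is out of reach in polynomial time, for some constant $\beta$.

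Section 2 reviews earlier results and the techniques that we borrow. Section 3 defines the problem, presents the algorithm for doubled memory, and then proves the hardness result. Section 4 lists the questions which remain.

## 2 Related Work

Without a memory constraint, $DT$ is the 2-machine flow shop solved by Johnson [2]. Papadimitriou and Kanellakis [3] proved NP-completeness when the number of waiting tasks is bounded. The model with memory requirements equal to transfer times also arose in multimedia prefetching, where Lin, Hong and Lin [4] proved it strongly NP-hard. Kononov et al. [5] studied it together with a variant in which memory is occupied gradually during a transfer. Fung and Zinder [6] showed that it is NP-complete to decide whether some optimal schedule uses the same order on both machines.

Later work relates the complexity to the ratio between $C$ and the largest processing time $p_{\max}$. Kononov, Memar and Zinder [7] proved NP-hardness for $C\ge 4p_{\max}/(1+\delta)$, for every $\delta>0$, and gave an exact algorithm for $C\ge 4.5\,p_{\max}$. Kononov and Pakulich [8] then located the exact borderline. All these hardness results are about exact solutions. We know of no earlier result which excludes an additive error of $O(C)$ for $DT$, even without extra memory.

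Bin packing is a useful comparison. Karmarkar and Karp [11] gave a polylogarithmic additive guarantee, which Hoberg and Rothvoss [12] made logarithmic. A recent preprint [13] proves that every constant additive error is NP-hard to achieve. We do not use these results, but they show that a gap as large as ours is not a general consequence of strong NP-hardness.

Our reduction keeps one device from [1], whose proof was inspired by [3]: large tasks which cannot share the memory, and which cut the schedule into windows. This device is the origin of the factor 2. Our starting problem is the repeated 3-coloring game, made symmetric by permuting the colors, as used by Feige et al. [16] for the domatic number. Turning a small cover into strategies for such a game is a standard argument which goes back to Lund and Yannakakis [17]. The new step is to store a solution in the memory itself and to have the schedule verify it over and over.

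Our algorithm uses the matching and patching method of Gilmore and Gomory [9], and an iterated rounding in the style of [10, 11]. Its lower bound counts only the data which has already arrived, as in the gradual variant of [5]. We also recall from that line of work the idea of shortening very long computations. Bounding the memory through the lag between the two machines appears in [7]. We prove these steps in the form we need.

## 3 Data Transfer Problem Formulation

**Problem $DT$.** We are given $n$ tasks and a positive integer capacity $C$. Task $i$ has a communication time $CM_i\le C$ and a computation time $CP_i$, both nonnegative integers. Its transfer starts on the link at a time $S_{\rm COMM}(i)\ge 0$, and its computation starts on the processor at a time $S_{\rm COMP}(i)\ge S_{\rm COMM}(i)+CM_i$. Each resource executes its operations, including those of length zero, one after another and without preemption. The two orders may differ. Task $i$ is *active* during
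$$[\,S_{\rm COMM}(i),\ S_{\rm COMP}(i)+CP_i\,)$$
and then occupies $CM_i$ units of memory. The goal is to minimize the makespan.

A schedule is *feasible for capacity $C'$* if the active tasks never occupy more than $C'$ units. We denote by $OPT(C')$ the smallest makespan of such a schedule. As in the reduction and the examples of [1], memory can be reused at the instant it is released. We write $z^+=\max(z,0)$.

Running the tasks one at a time is feasible for capacity $C$ and takes time $\sum_i CP_i+\sum_i CM_i\le OPT(C)+Cn$. An additive error of $Cn$ is therefore trivial.

### 3.1 Special Case: Doubled Memory

While task $i$ is computed in a schedule of capacity $C$, the link can work for at most $C-CM_i$ time units. We therefore split each computation into a useful part and an excess, and set
$$a_i=CM_i,\qquad b_i=\min(CP_i,\ C-a_i),\qquad e_i=CP_i-b_i,\qquad B=\sum_i(a_i+e_i).$$

A *delay vector* $r$ gives each task a value $r_i\in[a_i,\,C-b_i]$. Ignoring the excesses, $r_i$ is the time between the starts of the two operations of task $i$. The time between their ends is then $\bar r_i=r_i+b_i-a_i\in[0,C]$. If the tasks are numbered in some order, the *cost* of this order is
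$$\sum_{i=1}^n(\bar r_i-r_{i+1})^+,\qquad\text{where } r_{n+1}=0 .$$

We estimate the cost by a quantity which does not depend on the order. For $z\in[a_i,C-b_i]$ and $y\in[0,C)$, let
$$\psi_{i,z}(y)=\mathbf 1[y<z+b_i-a_i]-\mathbf 1[y<z],\qquad \Phi(r)=\int_0^C\Big(\sum_i\psi_{i,r_i}(y)\Big)^+dy .$$

**Algorithm 1** (doubled memory case).

1. Compute a delay vector $r$ which nearly minimizes $\Phi$ (Lemma 2).
2. Compute an order whose cost is close to $\Phi(r)$ (Lemma 3).
3. Schedule the tasks in this order on both resources (Lemma 4).

We first show that $\Phi$ gives a lower bound for all schedules, including those with different orders on the two resources.

**Lemma 1.** *There is a delay vector $r$ with $B+\Phi(r)\le OPT(C)$.*

*Proof.* Take an optimal schedule for capacity $C$ and number the tasks in their computation order. Let $V(t)$ be the time for which the link is busy in $[0,t]$, and put
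$$u_i=V(S_{\rm COMP}(i))-\sum_{h<i}a_h,\qquad v_i=V(S_{\rm COMP}(i)+CP_i)-\sum_{h<i}a_h .$$
Tasks $1,\dots,i$ are transferred before task $i$ is computed, so $u_i\ge a_i$.

Let $t$ be the completion time of task $i$. Then $v_i$ is the link time spent before $t$ on tasks $i,\dots,n$. All tasks which contribute to it are active just before $t$, so $v_i\le C$. Since also $0\le v_i-u_i\le CP_i$, we obtain $v_i-u_i\le b_i$.

Set $r_i=\min(u_i,\,C-b_i)$. This is a delay vector, with $r_i\le u_i$ and $r_i+b_i\ge v_i$. Set also $u_{n+1}=0$. We have $v_i-a_i\le u_{i+1}$ for all $i$, because $V$ is non-decreasing and $v_n=a_n$. Hence
$$(\bar r_i-r_{i+1})^+\le (r_i+b_i-v_i)+(u_{i+1}-r_{i+1}).$$
Summing over $i$, the cost of the order is at most $\sum_i(b_i-v_i+u_i)$.

The link is idle for $CP_i-v_i+u_i$ time units during the computation of task $i$. Therefore
$$OPT(C)\ \ge\ \sum_i a_i+\sum_i(CP_i-v_i+u_i)\ \ge\ B+\sum_i(\bar r_i-r_{i+1})^+ .$$
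Finally,
$$\sum_i\psi_{i,r_i}(y)=\sum_i\big(\mathbf 1[y<\bar r_i]-\mathbf 1[y<r_{i+1}]\big)-\mathbf 1[y<r_1]\ \le\ \sum_i\mathbf 1[r_{i+1}\le y<\bar r_i].$$
The right-hand side is nonnegative and its integral is the cost. So $\Phi(r)$ is at most the cost. ∎

**Lemma 2.** *Let $T=1+\log_{4/3}(n(n+1))$. One can compute in polynomial time a delay vector $r$ with $\Phi(r)\le\min_{r'}\Phi(r')+(1+2\sqrt T)\,C$.*

*Proof.* We only allow task $i$ the delays of the form $a_i+lC/n$, with $l$ an integer. There are at most $n+1$ of them. Rounding a delay $r'_i$ down to an allowed value $z$ gives $\psi_{i,z}-\psi_{i,r'_i}\le\mathbf 1[z\le y<r'_i]$. So this restriction raises the minimum of $\Phi$ by at most $C$.

Introduce variables $x_{i,z}\ge0$ for the allowed delays, with $\sum_z x_{i,z}=1$ for each $i$, and let $\Psi_x=\sum_{i,z}x_{i,z}\psi_{i,z}$. The functions $\psi_{i,z}$ are step functions with $O(n^2)$ breakpoints in total. Minimizing $\int_0^C\Psi_x^+$ is thus a linear program of polynomial size. Let $x^*$ be an optimal solution. Starting from $x=x^*$, we make the solution integral in rounds.

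*One round.* Let $F$ be the set of fractional coordinates of $x$, and $f=|F|>0$. A task which occurs in $F$ occurs at least twice, so at most $f/2$ tasks occur. We look for a solution $x'$ which agrees with $x$ outside $F$. Each coordinate in $F$ contributes two indicator functions to the difference, so
$$\Psi_{x'}(y)-\Psi_x(y)=\sum_{l=1}^{2f}\gamma_l\,\mathbf 1[y<y_l],\qquad y_1\le\dots\le y_{2f}.$$
Here each $\gamma_l$ is of the form $\pm(x'_{i,z}-x_{i,z})$. Thus $|\gamma_l|\le1$ and $\sum_l\gamma_l=0$.

Cut the indices $l$ into consecutive blocks of eight, with possibly one shorter block at the end. Require the $\gamma_l$ to sum to zero in each full block. They then sum to zero in the shorter block too. Together with the equations of the tasks occurring in $F$, this gives at most $f/4+f/2$ equations on nonnegative variables. They define a polytope which contains $x$. Let $x'$ be a vertex of this polytope which minimizes the affine function
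$$\int_0^C(\Psi_x-\Psi_{x^*})(\Psi_{x'}-\Psi_x).$$
The minimum is at most zero, which is the value at $x'=x$. Being a vertex, $x'$ has at most $3f/4$ nonzero coordinates in $F$.

For any $y$, the value $\Psi_{x'}(y)-\Psi_x(y)$ is the sum of a suffix of the $\gamma_l$. It equals the sum of a suffix of a single block, and also minus the sum of the rest of that block. One of these two sums has at most four terms, so $|\Psi_{x'}-\Psi_x|\le4$. Expanding the square gives
$$\int_0^C(\Psi_{x'}-\Psi_{x^*})^2\le\int_0^C(\Psi_x-\Psi_{x^*})^2+16\,C .$$
We replace $x$ by $x'$.

*All rounds.* Initially $f\le n(n+1)$, so after at most $T$ rounds $x$ is integral and defines a delay vector $r$. By the Cauchy–Schwarz inequality, $\int_0^C|\Psi_x-\Psi_{x^*}|\le4C\sqrt T$. Since $\int_0^C\psi_{i,z}=b_i-a_i$ for every $z$, the function $\Psi_x-\Psi_{x^*}$ has integral zero. Its positive part therefore has integral at most $2C\sqrt T$, and $\Phi(r)\le\int_0^C\Psi_{x^*}^++2C\sqrt T$.

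The equations of a round have coefficients in $\{0,\pm1\}$. By Cramer's rule, a round multiplies the common denominator of $x$ by at most $f!$. All numbers thus keep polynomial length. ∎

**Lemma 3.** *Given a delay vector $r$, one can compute in polynomial time an order of cost at most $\Phi(r)+2C$.*

*Proof.* Number the tasks so that $\bar r_1\le\dots\le\bar r_n$. Let $s$ be a permutation for which $\alpha_k=r_{s(k)}$ is non-decreasing. For each $y$, the sets $\{k:y<\bar r_k\}$ and $\{k:y<\alpha_k\}$ are nested. Hence $(\sum_i\psi_{i,r_i}(y))^+$ is the number of indices $k$ with $\alpha_k\le y<\bar r_k$, and
$$\Phi(r)=\sum_k(\bar r_k-\alpha_k)^+ .$$

View $s(k)$ as the successor of $k$, and give an arc $(i,j)$ the weight $(\bar r_i-r_j)^+$. The cycles of $s$ then have total weight $\Phi(r)$. For $k=1,\dots,n-1$ in turn, exchange the current successors of $k$ and $k+1$ if these tasks lie on different cycles. Each exchange merges two cycles, so a single cycle remains at the end.

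Consider a maximal run of exchanges, at $k=l,\dots,h-1$. Each task $k$ with $l\le k<h$ ends with successor $s(k+1)$, which does not increase the weight of its arc. Task $h$ ends with successor $s(l)$, which adds at most $\alpha_h-\alpha_l$. The intervals $[l,h]$ of different runs are disjoint, so the total increase is at most $\alpha_n-\alpha_1\le C$.

Cutting the cycle anywhere gives an order, and the last term of its cost is at most $C$. ∎

**Lemma 4.** *Given a delay vector and an order of cost $\Gamma$, one can compute in polynomial time a schedule of makespan $B+\Gamma$ which follows this order on both resources and is feasible for capacity $C+\max_i CM_i$.*

*Proof.* Number the tasks in the given order and define
$$\theta_1=0,\qquad \theta_{j+1}=\theta_j+a_j+(\bar r_j-r_{j+1})^+,\qquad f_j=\theta_j+r_j+b_j .$$
Then $\theta_{j+1}+r_{j+1}\ge f_j$, so $f_j$ is non-decreasing. The indices $i<j$ with $f_i\le\theta_j$ therefore form a prefix $1,\dots,h(j)$, and $h(j)$ is non-decreasing in $j$. With $E_j=e_1+\dots+e_j$ and $E_0=0$, set
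$$S_{\rm COMM}(j)=\theta_j+E_{h(j)},\qquad S_{\rm COMP}(j)=\theta_j+r_j+E_{j-1}.$$
Task $j$ completes at time $f_j+E_j$.

Transfers do not overlap because $\theta_{j+1}\ge\theta_j+a_j$. Computations do not overlap because $\theta_{j+1}+r_{j+1}\ge f_j$. Each computation follows its transfer because $r_j\ge a_j$ and $h(j)\le j-1$. The makespan is $f_n+E_n=\theta_n+a_n+\bar r_n+E_n=B+\Gamma$.

Fix a time $t\ge0$, and let $j$ be the last task with $S_{\rm COMM}(j)\le t$. Every task $i\le h(j)$ has completed, since $f_i+E_i\le\theta_j+E_{h(j)}\le t$. So the active tasks are among $i,\dots,j$, where $i=h(j)+1$. If $i<j$, then $\theta_j<f_i$, and
$$a_i+\dots+a_{j-1}\le\theta_j-\theta_i<r_i+b_i\le C .$$
In all cases, at most $C+a_j$ units of memory are occupied. ∎

**Theorem 1.** *For every instance of $DT$ with $n\ge2$ tasks, Algorithm 1 computes in polynomial time a schedule which is feasible for capacity $C+\max_i CM_i\le2C$, uses the same order on both resources, and has makespan at most*
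$$OPT(C)+(3+2\sqrt T)\,C=OPT(C)+O(C\sqrt{\log n}).$$

*Proof.* By Lemmas 3 and 4, the makespan is at most $B+\Phi(r)+2C$. By Lemmas 1 and 2, $B+\Phi(r)\le OPT(C)+(1+2\sqrt T)C$. ∎

### 3.2 Less than Doubled Memory

With any fixed factor below 2, the trivial error $Cn$ can hardly be improved.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider instances of $DT$ in which all communication and computation times are at most $C$, $C\le n^{\varepsilon}$, and $\sum_i CM_i=\sum_i CP_i$. Let $L$ be this common sum. It is NP-hard to distinguish between the following cases:*

1. $OPT(C)=L$;
2. $OPT((2-\varepsilon)C)>L+Cn^{1-\varepsilon}$.

In the reduction, small tasks waiting in memory represent a labeling of variables and a counter. Each large task checks one constraint. To avoid idle time, it has to find suitable labels in memory, have the same labels loaded again, and advance the counter. If no good set of labels fits in memory, idle time recurs after polynomially many checks, however long the schedule is.

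The number of copies of each task must be fixed without knowing the labeling. We therefore need a constraint problem whose solutions use all labels evenly.

#### The source problem

We rely on two published theorems.

- **Gap 3-coloring (Petrank [14]).** There is a constant $\eta>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a fraction $\eta$ of the edges monochromatic.
- **Parallel repetition (Raz [15]).** For every $\delta>0$ and every integer $q$, there is a constant $\kappa<1$ with the following property. If a two-prover one-round game has value at most $1-\delta$ and at most $q$ possible answers per prover, then its $t$-fold parallel repetition has value at most $\kappa^t$.

A *constraint system* has $\nu$ variables, each variable $v$ with a finite label set $\Sigma_v$, and $m\ge1$ constraints indexed by $j\in\mathbb Z_m$. Constraint $j$ involves two distinct variables $u_j,v_j$ and has a set $\Pi_j\subseteq\Sigma_{u_j}\times\Sigma_{v_j}$ of allowed pairs. A *labeling* gives one label to each variable. A *cover* is a set $Z$ of (variable, label) pairs such that every constraint $j$ has a pair $(\sigma,\tau)\in\Pi_j$ with $(u_j,\sigma)\in Z$ and $(v_j,\tau)\in Z$.

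**Lemma 5.** *For every integer $\rho\ge1$, there is an integer $g$ with the following property. For constraint systems in which every $|\Pi_j|$ equals $g$ and every $|\Sigma_v|$ divides $g$, it is NP-hard to distinguish between these cases:*

- *(Yes) There are $g$ labelings, each satisfying all constraints, such that every pair of every $\Pi_j$ is used by exactly one of them, and every label of every variable $v$ is used by exactly $g/|\Sigma_v|$ of them.*
- *(No) Every cover has more than $\rho\nu$ elements.*

*Proof.* Given a graph, consider the following game. The verifier draws a uniform edge and a uniform endpoint of it. The first prover receives the edge and answers with one of its six proper 3-colorings. The second prover receives the vertex and answers with a color. They win if they agree on this vertex.

A strategy of the second prover is an assignment of colors, and on a monochromatic edge the provers lose with probability at least $1/2$. So in the negative case of gap 3-coloring, the value is at most $1-\eta/2$. Fix a constant $t$ such that the $t$-fold repetition then has value less than $1/\rho^2$, and let $g=6^t$.

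Let $\Omega$ be the set of $t$-tuples of (edge, endpoint) pairs. For each $\omega\in\Omega$, create a variable $x_\omega$ which carries its tuple of edges, and a variable $y_\omega$ which carries its tuple of vertices. Thus $\nu=2|\Omega|$. The labels of a variable are the possible answers to the question it carries: $6^t$ for $x_\omega$ and $3^t$ for $y_\omega$.

Put a constraint between $x_\omega$ and $y_{\omega'}$ whenever their two questions can be asked together, and allow the winning pairs of answers. Each label of $x_\omega$ belongs to exactly one allowed pair, so there are $g$ allowed pairs. The system has polynomial size.

Suppose that the graph has a proper 3-coloring $\chi$. For each $t$-tuple $(\pi_1,\dots,\pi_t)$ of permutations of the colors, answer coordinate $l$ of every question according to $\pi_l\circ\chi$. These $g$ labelings satisfy all constraints. The six permutations give each edge each of its proper colorings once, and each vertex each color twice. Hence we are in the Yes case.

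Suppose now that there is a cover $Z$ with $|Z|\le\rho\nu$. It gives each variable a nonempty list of labels. For each question, choose among the variables carrying it one with the shortest list, and let the prover answer uniformly from that list.

When the verifier draws $\omega$, let $\ell$ and $\ell'$ be the lengths of the two lists used. They are at most the lengths of the lists of $x_\omega$ and $y_\omega$, so $\mathbb E[\ell+\ell']\le|Z|/|\Omega|\le2\rho$. The two chosen variables are joined by a constraint, so their lists contain a winning pair. By convexity, the provers win with probability at least
$$\mathbb E\Big[\frac1{\ell\ell'}\Big]\ \ge\ \mathbb E\Big[\frac4{(\ell+\ell')^2}\Big]\ \ge\ \frac1{\rho^2}.$$
This is impossible in the negative case of gap 3-coloring, which therefore yields the No case. ∎

#### The reduction

Let $k=\lceil4/\varepsilon\rceil\ge5$, and take a constraint system from Lemma 5 with $\rho=12k$.

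We use a *label symbol* $(v,\sigma)$ for each variable $v$ and each $\sigma\in\Sigma_v$, and a *counter symbol* $\langle j\rangle$ for each $j\in\mathbb Z_m$. Number all symbols $p=1,\dots,P$ and define
$$D=3P^3+1,\qquad M=kD^3,\qquad W=(k+1)D^3,\qquad w(p)=M+p+p^2D+p^3D^2 .$$
Then $M\le w(p)\le W$. For a multiset $X$ of symbols, $w(X)$ denotes its total weight.

**Lemma 6.** *If $X$ and $Y$ are multisets of symbols with $|X|=3$ and $w(X)=w(Y)$, then $X=Y$.*

*Proof.* Since $2W<3M$ and $3W<4M$, we have $|Y|=3$. For three symbols, the sums of first, second and third powers are all less than $D$. They are thus the base-$D$ digits of $w(X)-3M=w(Y)-3M$. By Newton's identities, these three sums determine the multiset. ∎

For $j\in\mathbb Z_m$ and $(\sigma,\tau)\in\Pi_j$, a *check task* $K$ of type $(j,\sigma,\tau)$ has
$$\mathrm{in}(K)=\{(u_j,\sigma),\,(v_j,\tau),\,\langle j\rangle\},\qquad \mathrm{out}(K)=\{(u_j,\sigma),\,(v_j,\tau),\,\langle j+1\rangle\}.$$
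We create $R$ check tasks of each type, where $R$ will be chosen later. There are $N=gmR$ of them in total.

Let $n_p$ be the number of check tasks $K$ with $p\in\mathrm{in}(K)$. This is also the number with $p\in\mathrm{out}(K)$: the claim is clear for a label symbol, and both numbers equal $gR$ for a counter symbol. Let also
$$d_{(v,\sigma)}=g/|\Sigma_v|,\qquad d_{\langle0\rangle}=g,\qquad d_{\langle j\rangle}=0\ \text{ for } j\ne0 .$$
Then $\sum_p n_p=3N$ and $\sum_p d_p=g(\nu+1)$. The instance $I_R$ is given in Table 1, with
$$\lambda=k(\nu+1),\qquad C=(3\lambda+\nu+1)\,W .$$

| Task | Communication time | Computation time | Copies |
|---|---|---|---|
| Check task $K$ | $\lambda\,w(\mathrm{in}(K))$ | $w(\mathrm{out}(K))$ | $R$ per type |
| Token $A_p$ | $w(p)$ | $\lambda\,w(p)$ | $n_p+d_p$ |
| Opening task $O_p$ | $0$ | $w(p)$ | $d_p$ |
| Closing task $O'_p$ | $\lambda\,w(p)$ | $0$ | $d_p$ |

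*Table 1. The tasks of instance $I_R$.*

There are $n=4N+3g(\nu+1)$ tasks, and all their times are at most $C$.

The *core* of $I_R$ consists of the check tasks and of $n_p$ copies of each token $A_p$. Its total communication time and its total computation time are both equal to
$$L_0=(\lambda+1)\sum_p n_p\,w(p)=\sum_{K}(CM_K+CP_K),\tag{1}$$
where the last sum is over the check tasks. For the whole instance, both totals are equal to
$$L=L_0+(\lambda+1)\sum_p d_p\,w(p)\ \le\ L_0+g(\nu+1)C.\tag{2}$$
Moreover, $C=3\lambda M\,(1+\frac1{3k})(1+\frac1k)\le3\lambda M\,(1+\frac2k)$ and $2-\varepsilon\le2(1-\frac2k)$. Hence
$$(2-\varepsilon)\,C<6\lambda M.\tag{3}$$

**Lemma 7.** *In the Yes case, $I_R$ satisfies $OPT(C)=L$.*

*Proof.* We execute one phase for each of the $g$ labelings. For a labeling $\ell$, let $Z_\ell$ consist of $\langle0\rangle$ and the $\nu$ symbols $(v,\ell(v))$. The phase has three parts.

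1. For each $p\in Z_\ell$ in turn, transfer a copy of $O_p$ in zero time, and compute it while a token $A_p$ is transferred.
2. Repeat the following $R$ times. For $j=0,\dots,m-1$, run a check task $K$ of type $(j,\ell(u_j),\ell(v_j))$ according to the pattern of Figure 1.
3. For each $p\in Z_\ell$ in turn, transfer a copy of $O'_p$ while the waiting token $A_p$ is computed, and then compute $O'_p$ in zero time.

| | First window, of length $CM_K$ | Second window, of length $CP_K$ |
|---|---|---|
| Link | $K$ | the three tokens of $\mathrm{out}(K)$ |
| Processor | the three tokens of $\mathrm{in}(K)$ | $K$ |

*Figure 1. Pattern of the schedule around a check task.*

Before a check of constraint $j$, the waiting tokens are those of the symbols $(v,\ell(v))$ and $\langle j\rangle$. So the tokens of $\mathrm{in}(K)$ are available, and after the check the same statement holds for $j+1$. At the end of part 2 the counter is back to $\langle0\rangle$, and part 3 empties the memory.

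By the even use of pairs and labels in the Yes case, the phases together use $R$ check tasks of each type, $d_p$ copies of each of $O_p$ and $O'_p$, and $n_p+d_p$ copies of $A_p$. Every task is thus executed exactly once.

At any time, at most $\nu+1$ tokens and one other task are active. They occupy at most $(\nu+1)W+3\lambda W=C$ units. Neither resource is ever idle, so the makespan is $L$, which is also a lower bound. ∎

**Lemma 8.** *Let $Q=6\lambda m+2$. In the No case, $I_R$ satisfies $OPT((2-\varepsilon)C)\ge L_0+\frac13\lfloor N/Q\rfloor$.*

*Proof.* Take a schedule which is feasible for capacity $(2-\varepsilon)C$. Delete the tasks outside the core, and round all start times down to integers. Since all lengths are integers, rounding preserves every relation "this operation ends no later than that one starts". Tasks which are active together after rounding were therefore active together before. We obtain a feasible schedule of the core whose makespan $L_0+\Delta$ is no larger than the original one. Suppose, for a contradiction, that $3\Delta<\lfloor N/Q\rfloor$.

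A check task occupies at least $3\lambda M$ units, and a token at least $M$. By (3), no two check tasks are active together, and fewer than $6\lambda$ tokens are active at any time.

*A long stretch without waste.* Call a unit time slot of $[0,L_0+\Delta)$ *bad* if the link is idle, or the processor is idle, or neither resource works on a check task. The operations of check tasks are pairwise disjoint in time. By (1), each of the three situations occurs in exactly $\Delta$ slots, so at most $3\Delta$ slots are bad.

List the check tasks in chronological order, and form $\lfloor N/Q\rfloor$ disjoint groups of $Q$ consecutive ones. The *span* of a group runs from the start of its first transfer to the end of its last computation. The spans are disjoint, so some group $K_0,\dots,K_{Q-1}$ has no bad slot in its span. There, both resources are always busy, and the $2Q$ operations of the group follow each other without any gap.

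*The windows are filled as in Figure 1.* Let $1\le h\le Q-2$. The transfer of $K_h$ occupies exactly the interval between the computations of $K_{h-1}$ and $K_h$. The processor fills this interval with whole computations of tokens, of total length $\lambda\,w(\mathrm{in}(K_h))$. By Lemma 6, the symbols of these tokens form $\mathrm{in}(K_h)$.

Likewise, the computation of $K_h$ occupies exactly the interval between the transfers of $K_h$ and $K_{h+1}$. The link fills it with whole transfers of tokens, whose symbols form $\mathrm{out}(K_h)$.

For $1\le h\le Q-1$, let $\mu_h$ be the multiset of symbols of the tokens which are active when the transfer of $K_h$ starts. A token computed during this transfer must have been transferred earlier. Hence, for $1\le h\le Q-2$,
$$\mathrm{in}(K_h)\subseteq\mu_h,\qquad \mu_{h+1}=\mu_h-\mathrm{in}(K_h)+\mathrm{out}(K_h).\tag{4}$$

*One constraint is never checked.* By (4), the set $Z$ of label symbols occurring in $\mu_h$ does not depend on $h$. We have $|Z|<6\lambda\le12k\nu=\rho\nu$, so $Z$ is not a cover. Let $j^*$ be a constraint which it fails to cover. By (4) again, none of $K_1,\dots,K_{Q-2}$ checks constraint $j^*$.

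*The counters get stuck.* Give the symbol $\langle j\rangle$ the value $(j^*-j)\bmod m\in\{0,\dots,m-1\}$. Let $\phi_h$ be the total value of the counter symbols in $\mu_h$, with multiplicity, so that $0\le\phi_h<6\lambda m$. Each of $K_1,\dots,K_{Q-2}$ replaces a symbol $\langle j\rangle$ with $j\ne j^*$ by $\langle j+1\rangle$, which lowers the total by exactly 1. Thus $\phi_{Q-1}=\phi_1-6\lambda m<0$, a contradiction. ∎

*Proof of Theorem 2.* Let
$$R_0=12\,Q\,\big(1+g(\nu+1)C\big).$$
This number does not depend on $R$. For fixed $\varepsilon$, it is polynomial in the size of the constraint system. It satisfies $R_0\ge20QC$ and $R_0\ge3g(\nu+1)$.

Let $R\ge R_0$. Then $N\ge R_0$ and $R\le n\le5N$. In the Yes case, $OPT(C)=L$ by Lemma 7. In the No case, Lemma 8 and (2) give
$$OPT((2-\varepsilon)C)-L\ >\ \frac N{3Q}-1-g(\nu+1)C\ =\ \frac N{3Q}-\frac{R_0}{12Q}\ \ge\ \frac N{4Q}\ \ge\ \frac{Cn}{R_0}.\tag{5}$$
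Choose $R=R_0^{\lceil1/\varepsilon\rceil}$. The instance $I_R$, with every task listed explicitly, is built in polynomial time. Since $n^\varepsilon\ge R_0\ge C$, we have $C\le n^\varepsilon$ and $Cn/R_0\ge Cn^{1-\varepsilon}$. The theorem now follows from Lemma 5. ∎

Other choices of $R$ give two further statements. The Exponential Time Hypothesis [18] implies that 3-SAT with $s$ variables cannot be solved in time $2^{o(s)}$.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and consider algorithms for $DT$ which return a schedule feasible for capacity $(2-\varepsilon)C$.*

1. *Let $q$ be any polynomial. Unless P = NP, no such algorithm can, given $\delta>0$, guarantee makespan $(1+\delta)\,OPT(C)+C\,q(1/\delta)$ in time polynomial in the input size and $1/\delta$.*
2. *Under the Exponential Time Hypothesis, there is a constant $\beta=\beta(\varepsilon)$ such that no such algorithm can guarantee makespan $OPT(C)+Cn/(\log_2 n)^\beta$ in polynomial time.*

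*Proof.* Let $R\ge R_0$. By (5), an algorithm which achieves makespan at most $L+Cn/R_0$ on $I_R$ in the Yes case distinguishes the two cases of Lemma 5.

For the first statement, take $\delta=1/(2R_0)$ and $R=\max(R_0,\lceil2R_0\,q(2R_0)\rceil)$. Since $L\le Cn$ and $n\ge R$, the error in the Yes case is at most $\delta Cn+C\,q(2R_0)\le Cn/R_0$. The running time is polynomial.

For the second, start from a 3-SAT formula with $s\ge2$ variables and, without loss of generality, $O(s^3)$ clauses. Lemma 5 yields a constraint system with $R_0\le s^c$, where $c$ depends only on $\varepsilon$. Take $\beta=2c$ and $R=\max(R_0,2^{\lceil\sqrt s\rceil})$. Then $(\log_2n)^\beta\ge s^c\ge R_0$, so the algorithm would decide the formula in time $2^{O(\sqrt s)}$. ∎

## 4 Conclusion and Perspectives

We have shown that the data transfer problem, with memory requirements equal to transfer times, has a threshold at twice the capacity. With any smaller fixed factor, no polynomial-time algorithm achieves an additive error of $Cn^{1-\varepsilon}$ unless P = NP. With the factor 2, an error of $O(C\sqrt{\log n})$ is achievable, and a common order on both resources is enough.

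Theorem 2 does not exclude an approximation scheme whose running time is exponential in the inverse of the accuracy. We also do not know whether the error in Theorem 1 can be reduced to $O(C)$, or to zero, with capacity exactly $2C$. Our hard instances contain tasks which fill almost all of the memory, and it would be useful to locate the threshold when all tasks are much smaller. Finally, our results are worst-case statements, and the behavior of Algorithm 1 on application traces such as those of [1] remains to be measured.
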